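\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\expit}{expit}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}

\begin{document}
\title{Fourth, Sixth and Eighth Power Laws for Correcting\\ Under-reporting in Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pogit model can recover true counts from reported ones only because the reporting probability varies with covariates. We ask how much data is needed when this variation has small size $\varepsilon$ and both predictors are additive with unknown shapes. We determine the minimax mean squared error for the true mean count, up to constants and for every sample size $n$. It is $\min\{1,(n\varepsilon^{2m})^{-1}\}$, where $m\in\{2,3,4\}$ depends only on how many covariates affect reporting and how many of these are excluded from the true rate. With two or more reporting covariates, this holds for every analytic link, away from isolated reporting levels, with one class of exceptions. If there are exactly two such covariates and at least one also enters the true rate, then powers of the logistic link and the log-log link admit no consistent estimator. Thus the standard logit fails where the probit and the bounded logit succeed. We also find the exact constant in the sixth power Cram\'er--Rao bound.
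\end{abstract}

\section{Introduction}

Records of injuries, infections and accidents miss a fraction of the events they are meant to count. The Poisson-Logit (Pogit) model describes them by a true rate $\lambda$ and a reporting probability $p$, each a function of covariates. The data inform only the product $\mu=\lambda p$.

Brennan et al.\ (2021) proposed modeling both factors with splines, and stabilizing the fit with bounded links, shape constraints and priors. They also proved a Cram\'er--Rao bound for a model with two slopes and no intercepts. Their bound on the variance of the reporting slope grows with the square of that slope, so it locates the difficulty at large covariate effects.

Once the overall level of reporting is unknown, a more severe difficulty appears at small effects. If $p$ is constant, its level cannot be learned at all. We ask how fast the information disappears as $p$ approaches a constant, and which modeling choices change that speed. Table~\ref{tab:main} gives the answer.

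\begin{table}[h!]
\centering
\caption{Order of the sample size needed to estimate the true mean count to a fixed small error. Reporting depends on $d$ covariates through effects of size $\varepsilon$, and $k$ of them are excluded from $\lambda$. The exceptional links, which include the logit, are listed in \eqref{eq:exc}.}
\label{tab:main}
\begin{tabular}{|l c c c|}
\hline
 & $k=0$ & $k=1$ & $k\ge2$\\
\hline\hline
$d=1$, any link & impossible & impossible & --\\
$d=2$, exceptional link & impossible & impossible & $\varepsilon^{-4}$\\
$d=2$, any other link & $\varepsilon^{-8}$ & $\varepsilon^{-6}$ & $\varepsilon^{-4}$\\
$d\ge3$, any link & $\varepsilon^{-6}$ & $\varepsilon^{-4}$ & $\varepsilon^{-4}$\\
\hline
\end{tabular}
\end{table}

\paragraph{Contributions and roadmap.}
Our main result is a pair of \textbf{matching finite-sample minimax bounds} for each finite entry of the table. The covariates may be dependent, and the bounds have no logarithmic factors. We then compute the \textbf{exact leading constant of the Cram\'er--Rao bound} for three or more independent shared covariates and a constant true rate. Last, we give a \textbf{classification of the links} for which the power laws fail.

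\paragraph{Paper organization.}
The model and earlier work are in Section~\ref{sec:models}. Section~\ref{sec:cost} states the rates and the exact constant. Section~\ref{sec:prior} examines links, constraints and priors, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Existing models for under-reported counts}\label{sec:models}

\subsection{Additive models for $\lambda$ and $p$}

Given covariates $X\in[0,1]^q$, a $\mathrm{Poi}(\lambda(X))$ number of events occurs, and each is reported independently with probability $p(X)$. The reported count satisfies
\begin{equation}\label{eq:model}
Y\mid X\sim\mathrm{Poi}(\mu(X)),\qquad \mu=\lambda p,\qquad \lambda=e^{f},\qquad p=F(g).
\end{equation}
By a \emph{link} we mean a known real-analytic function $F:\R\to(0,1)$ with $F'>0$. The Pogit model of Winkelmann and Zimmermann (1993) has $F=\expit$ and linear $f,g$. Brennan et al.\ (2021) allow spline terms, and also the bounded link $a+(b-a)\expit$. We take
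\begin{equation}\label{eq:additive}
f(x)=f_0+\sum_{j=k+1}^{q}f_j(x_j),\qquad g(x)=t+\varepsilon\sum_{j=1}^{d}u_j(x_j),\qquad 0\le k\le d\le q.
\end{equation}
The first $k$ covariates affect only reporting, and the next $d-k$ are shared. The target is the true mean count $\Lambda=\E[\lambda(X)]$.

\subsection{Parameter estimation}

\subsubsection{Results on identifiability}
For linear predictors, Papadopoulos and Santos Silva (2012) found a reflection symmetry of the Pogit model and removed it by a sign or exclusion restriction. In ecology the same product describes imperfect detection. There, identification is known to depend on the form of $p$, and to fail if $p$ can be rescaled (Hastie and Fithian, 2013; Knape and Korner-Nievergelt, 2015; S\'olymos and Lele, 2016). This accounts for the row $d=1$ of Table~\ref{tab:main}.

Our exceptional links have precedents in other models. Under the logit, $1/\mu=e^{-f}+e^{-f-g}$ is a sum of two product functions. Hall and Zhou (2003) showed that two-component mixtures of product distributions are identified, under mild conditions, with three variables but not with two. Zhang and Hyv\"arinen (2009) met closely related logistic and Gumbel families as the exceptions to identifiability of post-nonlinear causal models.

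\subsubsection{Results on variance}
S\'olymos and Lele (2016) warn that weak nonlinearity of $\log p$ can call for very large samples. Dorazio (2014) and Mottier et al.\ (2026) report poor practical identifiability in thinned Poisson models, and Stoner et al.\ (2019) rely on an informative prior for the reporting level. We know of no earlier minimax rate in terms of the size of the reporting effects.

The general mechanism behind our lower bound is familiar: rates slow down when nuisance parameters absorb the leading terms of a Taylor expansion. See Rotnitzky et al.\ (2000) for singular information matrices, and Berchenko (2026) for a different problem about population size.

\section{Characterizing the cost of $p$, $\lambda$ deconvolution}\label{sec:cost}

\subsection{Theoretical analysis in the weak-effect setting}

\begin{setting}\label{set}
We observe $n$ independent copies of $(X,Y)$ from \eqref{eq:model}--\eqref{eq:additive}. The density $\pi$ of $X$ is known, and is bounded above and away from zero. Fix an integer $s\ge3q$, a number $M\ge2$ and a compact interval $T$ of positive length. The class $\Theta_\varepsilon$ consists of all $\theta=(f,t,u)$ with
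\[
t\in T,\quad \|f\|_{C^s}\le M,\quad \|u_j\|_{C^s}\le M,\quad u_j(0)=0,\quad \|u_j\|_\infty\ge1/M,\quad u_1(1)\ge1/M .
\]
Here $\|\cdot\|_{C^s}$ is the largest supremum norm of a derivative of order at most $s$.
\end{setting}

The last inequality is the usual sign restriction. The minimax risk is
\[
\mathcal R(n,\varepsilon)=\inf_{\hat\Lambda}\sup_{\theta\in\Theta_\varepsilon}\E_\theta\big[(\hat\Lambda-\Lambda)^2\big].
\]
Write $h=\log F$, let $h_i$ be its $i$th derivative, and put $\eta=\log\mu=f+h(g)$. For $d\ge2$ there are five cases. Each has an \emph{order} $m$ and an \emph{invariant} $I$:
\[
\begin{array}{|c c c c|c|}
\hline
\text{Case}&\text{Covariates}&m&I&I(t)\text{ for the logit}\\
\hline\hline
\mathrm A&k\ge2&2&h_2/h_1^2&-e^t\\
\mathrm B&k=1,\ d\ge3&2&h_2/h_1^2&-e^t\\
\mathrm C&k=0,\ d\ge3&3&h_3/|h_2|^{3/2}&2\sinh(t/2)\\
\mathrm D&k=1,\ d=2&3&(h_1h_3-h_2^2)/(h_1^2h_2)&1\\
\mathrm E&k=0,\ d=2&4&(h_2h_4-h_3^2)/h_2^3&2\\
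\hline
\end{array}
\]
We call a level $t$ \emph{regular} if $h_2(t)\ne0$ and $I'(t)\ne0$. For the logit, every level is regular in Cases A--C, and none is in Cases D and E. Theorem~\ref{thm:links} treats all other links.

We first state a global bound on how much deconvolution can amplify an error in $\eta$.

\begin{lemma}\label{lem:stab}
In Setting~\ref{set}, let $d\ge2$ and let every level in $T$ be regular. There are $\varepsilon_0,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all $\theta,\tilde\theta\in\Theta_\varepsilon$,
\[
\|g-\tilde g\|_\infty\le C\varepsilon^{-m}\|\eta-\tilde\eta\|_\infty .
\]
\end{lemma}

Inserting an estimate of $\eta$ into this lemma gives only a nonparametric rate in $n$. The main theorem removes that loss and shows that the power of $\varepsilon$ is sharp.

\begin{theorem}\label{thm:main}
Under the assumptions of Lemma~\ref{lem:stab}, there are $\varepsilon_0,c,C>0$ such that, for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,
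\[
c\,\min\Big\{1,\frac1{n\varepsilon^{2m}}\Big\}\ \le\ \mathcal R(n,\varepsilon)\ \le\ C\,\min\Big\{1,\frac1{n\varepsilon^{2m}}\Big\}.
\]
\end{theorem}

To see where $m$ comes from, expand $h(t+\varepsilon\sum_ju_j)$ in powers of $\varepsilon$. Below order $m$, a change in $t$ can be undone by changing $f$ and reshaping the $u_j$. At order $m$ the quantity $I(t)$ survives, and it can be read from a ratio of contrasts of $\eta$.

Two of the invariants are classical. In Case C, $I'$ vanishes exactly where the Schwarzian derivative of $h_1$ does. In Case E, $I$ is a constant multiple of the curvature of the metric $h_2(r+v)\,dr\,dv$, which is unchanged by reparametrizing $r$ and $v$ separately.

\subsection{An exact constant for shared covariates}

Perturbing $f$ and $g$ in additive directions $a$ and $b$ gives the score $(Y-\mu)(a+h_1(g)b)$. The Cram\'er--Rao bound for an unbiased estimator is therefore $\mathrm{Var}(\hat\Lambda)/\Lambda^2\ge V/n$, where
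\[
V=\sup_{a,b}\frac{(\E[\lambda a])^2}{\Lambda^2\,\E[\mu\,(a+h_1(g)b)^2]} .
\]

\begin{theorem}\label{thm:cr}
In Case C, fix $u$ and a regular level $t$. Suppose that the covariates are independent and that the true $\lambda$ is constant, with $f$ still treated as an unknown additive function. Let $\sigma_j$ be the standard deviation of $\varepsilon u_j(X_j)$. As $\varepsilon\to0$,
\[
V=\frac{(1+O(\varepsilon))\,h_1(t)^2}{\lambda F(t)\,|h_2(t)|^3\,I'(t)^2\sum_{i<j<l}\sigma_i^2\sigma_j^2\sigma_l^2}.
\]
For the Pogit model, with $p=\expit(t)$, this is
\[
V=\frac{4+O(\varepsilon)}{\lambda p^3\sum_{i<j<l}\sigma_i^2\sigma_j^2\sigma_l^2}.
\]
\end{theorem}

\paragraph{Example.}
Suppose one event in ten is reported, and each of three shared covariates moves the log-odds of reporting with standard deviation $0.3$. By the leading term, a relative standard error of $10\%$ requires $n\lambda p\approx5.5\times10^7$ reported events. If $p$ were known, about $100$ would suffice.

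\section{The value of prior knowledge in model building}\label{sec:prior}

We now consider the three remedies of Brennan et al.\ (2021).

\paragraph{Link functions.}
Call a link \emph{exceptional} if, for some $a,b>0$, $b_0\in\R$ and $0<c\le1$,
\begin{equation}\label{eq:exc}
F(z)=c\,\expit(bz+b_0)^a\qquad\text{or}\qquad F(z)=c\exp\big(-e^{-(bz+b_0)}\big).
\end{equation}

\begin{theorem}\label{thm:links}
\begin{enumerate}
\item In Cases A--C, the levels that are not regular form a discrete set for every link. In Cases D and E, the same holds for every link that is not exceptional.
\item In Cases D and E with an exceptional link, and for $d=1$ with any link, $\mathcal R(n,\varepsilon)$ is bounded away from zero over all $n\ge1$ and $0<\varepsilon\le1$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, this gives Table~\ref{tab:main}. An exceptional link has $F(-\infty)=0$ and $F(\infty)-F(z)\asymp e^{-bz}$ as $z\to\infty$. Hence the probit, the complementary log-log, and the bounded logit with a positive lower bound are not exceptional. With two reporting covariates, a correctly specified positive lower bound can thus make the problem solvable even when $p$ never comes near that bound. Under the plain logit, a sign restriction and one exclusion restriction together are not enough.

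\paragraph{Shape constraints.}
The lower bounds use arbitrarily small $C^s$ perturbations of any interior point of the class. Monotonicity and convexity constraints on the $f_j$ and $u_j$ therefore leave Table~\ref{tab:main} unchanged, provided they hold strictly at one such point. In Cases A--C the perturbation only shifts the intercepts, rescales the $u_j$, and adds multiples of the shared $u_j$ to $f$. Those three lower bounds thus hold for linear predictors and for a fixed common spline basis as well. In these cases, not knowing the shapes costs only a constant factor.

\paragraph{Priors on the level.}
If $t$ is known to within $\pm\tau_0$, with $\tau_0\le1$, the same proof gives the lower bound $c\min\{\tau_0^2,(n\varepsilon^{2m})^{-1}\}$. The error cannot fall below the order of the prior uncertainty until $n$ exceeds the order $\tau_0^{-2}\varepsilon^{-2m}$.

\section{Discussion}\label{sec:disc}

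The cost of correcting under-reporting is set by the first order at which the reporting level leaves a trace in the data. Starting from two shared covariates, an exclusion restriction lowers this order by one. A third reporting covariate with an effect of the same size does equally well, even if it is shared. The order never falls below two at a regular level.

The lower bound also measures sensitivity to the model. Two parameters whose values of $\Lambda$ differ by a constant can have log means within $O(\varepsilon^m)$ of each other. An omitted interaction of that size can therefore cause an error of constant order.

Our estimator is a theoretical construction that uses $\varepsilon$, $M$, $T$ and $\pi$, and we have not optimized the condition $s\ge3q$. We leave open the rates at isolated irregular levels and for effects of unequal orders.

\appendix

\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

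Constants in $O(\cdot)$ and $\lesssim$ depend only on $F,T,M,s,q,\pi$ and, where one is fixed, a base point. We decrease $\varepsilon_0\le1$ finitely many times. Integrals and $L^2$ norms use Lebesgue measure unless stated otherwise.

\paragraph{Step 1: ratios of contrasts.}
A \emph{grid} $\xi=(\xi_{ja})\in[0,1]^{3q}$ gives each covariate $j$ three values, labeled $a=0,1,2$. For a function $b$, let $b_\xi$ be the array of its values at the $3^q$ nodes, and let $\bar b_\xi$ be their mean.

For an array $y$, let $y_j(a)$ be the difference between labels $a$ and $0$ in coordinate $j$, with the other labels held at $0$. Let $y_{ij}(a,b)$ and $y_{123}$ be the iterated differences. Omitted arguments equal $1$. According to the case, let $Q(y)$ be
\begin{gather*}
\mathrm A:\ \frac{y_{12}}{y_1y_2},\qquad
\mathrm B:\ \frac{y_{12}y_{13}}{y_{23}\,y_1^2},\qquad
\mathrm C:\ \frac{\varsigma\,y_{123}}{|y_{12}y_{13}y_{23}|^{1/2}},\qquad
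\mathrm D:\ \frac{2[y_{12}(2,1)\,y_1-y_{12}\,y_1(2)]}{y_{12}\,y_1(2)\,[y_1(2)-y_1]},\\
\mathrm E:\ \frac{4[y_{12}\,y_{12}(2,2)-y_{12}(1,2)\,y_{12}(2,1)]}{y_{12}\,y_{12}(2,2)\,[y_{12}+y_{12}(2,2)-y_{12}(1,2)-y_{12}(2,1)]}.
\end{gather*}
We apply $Q$ to $y=\eta_\xi$. In Case C, $\varsigma$ is the sign of $\prod_{j\le3}(u_j(\xi_{j1})-u_j(\xi_{j0}))$. One-way contrasts occur only for $j\le k$, so $f$ cancels throughout. Thus $Q(\eta_\xi)$ depends only on the additive array $\gamma=g_\xi$.

We claim that, where its denominator is nonzero, $Q(\eta_\xi)=\Psi_0(\gamma)$ for a function $\Psi_0$ that is analytic near the constant arrays $z\in T$ and has $\Psi_0(z)=I(z)$.

Parametrize $\gamma$ by its value $z$ at the corner $(0,\dots,0)$ and its increments from that corner. An $l$-way contrast of $h(\gamma)$ is the product of the $l$ increments involved and an analytic factor. This factor is an average of $h_l$, and equals $h_l(z)$ at zero increments. The increments cancel in Cases A--C, which proves the claim there.

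For Cases D and E, let $r,r'$ be the increments in coordinate $1$, and $v,v'$ those in coordinate $2$. The contrasts of $h(\gamma)$ are $y_1=rB_1(r)$ and $y_{12}=rvB(r,v)$, where
\[
B_1=h_1+\tfrac12h_2r+\cdots,\qquad B=h_2+\tfrac12h_3(r+v)+h_4\big(\tfrac16r^2+\tfrac14rv+\tfrac16v^2\big)+\cdots .
\]
In Case D the numerator is $2rr'v\,[B(r',v)B_1(r)-B(r,v)B_1(r')]$. It and the denominator are divisible by $rr'v(r'-r)$. At zero increments the two quotients are $h_1h_3-h_2^2$ and $h_1^2h_2\ne0$. In Case E the numerator is
\[
4rr'vv'\,[B(r,v)B(r',v')-B(r,v')B(r',v)].
\]
It and the denominator are divisible by $rr'vv'(r'-r)(v'-v)$. At zero increments the quotients are $4(BB_{rv}-B_rB_v)=h_2h_4-h_3^2$ and $h_2^3\neq0$. This proves the claim.

Now average $Q$ and $\Psi_0$ over all permutations of the three labels in each coordinate, each permutation with its own $\varsigma$. Call the results $\bar Q$ and $\Psi$. When all denominators are nonzero,
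\begin{equation}\label{eq:QPsi}
\bar Q(\eta_\xi)=\Psi(g_\xi).
\end{equation}
The derivative $D\Psi(z)$ at a constant array is invariant under these permutations, and averaging an array over them gives its mean. Hence $D\Psi(z)b=I'(z)\bar b$. For $z\in T$ and $\gamma$ near $z$, it follows that
\begin{equation}\label{eq:DPsi}
D\Psi(\gamma)\,b=I'(z)\,\bar b+O(\|\gamma-z\|_\infty\|b\|_\infty).
\end{equation}

\paragraph{Step 2: well-separated grids.}
Put $c_0=1/(20M)$. Let $G=G(\theta)$ be the set of grids with $|u_j(\xi_{ja})-u_j(\xi_{jb})|\ge c_0$ for all $j\le d$ and $a\ne b$. For continuous additive functions $b$ of $x_1,\dots,x_d$, we claim that
\begin{equation}\label{eq:means}
\|b\|_\infty\lesssim\sup_{\xi\in G}|\bar b_\xi|,\qquad \|b\|_2\lesssim\|\bar b_\xi\|_{L^2(G)}.
\end{equation}
The function $u_j$ is $M$-Lipschitz and takes four values spaced $1/(3M)$ apart. So there are four intervals of length $1/(20M^2)$ whose images are more than $2c_0$ apart. For any $x_j$, at least three of these images are at distance at least $c_0$ from $u_j(x_j)$. Draw $w_1,w_2,w_3$ uniformly from the first three such intervals.

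Give weight $1$ to each of the three triples $(x_j,w_a,w_b)$ with $a<b$, and weight $-2$ to $(w_1,w_2,w_3)$. For any function of one variable, the weighted sum of its four triple means is its value at $x_j$. Do this independently for all $j\le d$, and use a uniform random triple for each $j>d$. This writes $b(x)$ as a bounded linear combination of the means over $4^d$ grids in $G$, which gives the first inequality. For the second, take $x$ uniform, square, and take expectations. Each of the $4^d$ random grids has a bounded density.

\paragraph{Step 3: sensitivity of the ratios.}
There is $c_1>0$ such that, for $\xi\in G(\theta)$ and $\|y-\eta_\xi\|_\infty\le c_1\varepsilon^2$,
\begin{equation}\label{eq:DQ}
\|D\bar Q(y)\|\lesssim\varepsilon^{-m},\qquad \|D^2\bar Q(y)\|\lesssim\varepsilon^{-m-2}.
\end{equation}
To see this, divide the one-way contrasts by $\varepsilon$ and all others by $\varepsilon^2$. In each case, $Q$ is $\varepsilon^{2-m}$ times the same expression in the scaled contrasts. These are bounded, and every factor of the denominator is bounded away from zero. Each derivative in $y$ therefore costs a factor $O(\varepsilon^{-2})$.

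If $\tilde\theta\in\Theta_\varepsilon$ and $\|\tilde\eta-\eta\|_\infty\le c_1\varepsilon^2$, then \eqref{eq:QPsi} also holds for $\tilde\theta$ on $G(\theta)$, with the same function $\bar Q$. Only the signs $\varsigma$ need checking. Take increments of $u_i$ and $u_j$, $i\neq j$, of magnitude at least $c_0$. The corresponding two-way contrast of $\eta$ has magnitude of order $\varepsilon^2$, so for small $c_1$ that of $\tilde\eta$ has the same sign. Since $h_2$ has one sign near $T$, the product of the two increments has the same sign under $u$ and $\tilde u$. The increment $u_1(1)-u_1(0)$ is positive under both. So all increments of $u_j$ of magnitude at least $c_0$ keep their signs for $j\ne1$. Pairing with one such increment of $u_2$ gives the same for $j=1$.

\paragraph{Step 4: conclusion.}
If $\|\eta-\tilde\eta\|_\infty>c_1\varepsilon^2$, the lemma holds because $g-\tilde g$ is bounded and $m\ge2$. Otherwise put $b=g-\tilde g$. For $\xi\in G(\theta)$, Step 3 gives $|\Psi(g_\xi)-\Psi(\tilde g_\xi)|\lesssim\varepsilon^{-m}\|\eta-\tilde\eta\|_\infty$. Integrating \eqref{eq:DPsi} along the segment from $\tilde g$ to $g$ gives
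\[
\Psi(g_\xi)-\Psi(\tilde g_\xi)=\bar b_\xi\int_0^1I'\big(\tilde t+\sigma(t-\tilde t)\big)\,d\sigma+O(\varepsilon\|b\|_\infty).
\]
The integral is bounded away from zero by regularity. Now \eqref{eq:means} yields $\|b\|_\infty\lesssim\varepsilon^{-m}\|\eta-\tilde\eta\|_\infty+\varepsilon\|b\|_\infty$. For small $\varepsilon$ the last term is absorbed on the left. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The lower bound}\label{app:lower}

Fix an interior point $\theta$, meaning that $t$ is interior to $T$ and the inequalities in Setting~\ref{set} are strict. For example, take $f=0$ and $u_j(x)=x$. For small $\tau$, and coefficients $\alpha_j=1+O(\tau)$ and $\beta_j=O(\tau)$ to be chosen, define
\[
H_\tau(r)=h\Big(t+\tau+\sum_{j\le d}(\alpha_jr_j+\beta_jr_j^2)\Big)-h\Big(t+\sum_{j\le d}r_j\Big).
\]
Let $P_\tau$ be its Taylor polynomial of degree $m-1$ at $r=0$. Near $0$, all derivatives of $H_\tau$ up to order $m$ are $O(\tau)$. So $P_\tau$ has coefficients $O(\tau)$, and $H_\tau-P_\tau=O(|\tau|\,|r|^m)$.

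Write $h_l$ and $\tilde h_l$ for the derivatives at $t$ and $t+\tau$. For $i\ne j$, the Taylor coefficients of $H_\tau$ include
\begin{align*}
r_j&:\ \tilde h_1\alpha_j-h_1,& r_j^2&:\ \tilde h_1\beta_j+\tfrac12(\tilde h_2\alpha_j^2-h_2),\\
r_ir_j&:\ \tilde h_2\alpha_i\alpha_j-h_2,& r_i^2r_j&:\ \tilde h_2\beta_i\alpha_j+\tfrac12(\tilde h_3\alpha_i^2\alpha_j-h_3).
\end{align*}
Since $h_1,h_2\ne0$, the following choices are possible and have the required size.
\begin{itemize}
\item Cases A and B: take $\alpha_j=h_1/\tilde h_1$ and $\beta_j=0$. Then $P_\tau$ is constant.
\item Case C: take $\alpha_j=(h_2/\tilde h_2)^{1/2}$ and $\beta_j=0$. Then $P_\tau$ is affine.
\item Case D: choose $\alpha_1,\beta_1,\alpha_2$ in turn to remove $r_1$, $r_1^2$ and $r_1r_2$, and take $\beta_2=0$.
\item Case E: take $\alpha_j$ as in Case C, and choose $\beta_1,\beta_2$ to remove $r_1^2r_2$ and $r_1r_2^2$.
\end{itemize}
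In every case $P_\tau$ is an additive function of $r_{k+1},\dots,r_d$. Define $\theta^\tau$ by
\[
f^\tau=f-P_\tau(\varepsilon u),\qquad t^\tau=t+\tau,\qquad u_j^\tau=\alpha_ju_j+\varepsilon\beta_ju_j^2 .
\]
It is within $O(\tau)$ of $\theta$ in $C^s$, uniformly in $\varepsilon$, so it lies in $\Theta_\varepsilon$ for small $\tau$. Moreover,
\[
\eta^\tau-\eta=(H_\tau-P_\tau)(\varepsilon u)=O(\tau\varepsilon^m),\qquad f^\tau-f=h(t)-h(t+\tau)+O(\tau\varepsilon).
\]
The second relation gives $|\Lambda^\tau-\Lambda|\gtrsim|\tau|$. By the first, the Kullback--Leibler divergence between the two sample laws is
\[
n\,\E[\mu(\eta-\eta^\tau)-\mu+\mu^\tau]\lesssim n\tau^2\varepsilon^{2m}.
\]
Take $\tau=c\min\{1,n^{-1/2}\varepsilon^{-m}\}$ with $c$ small, so that the divergence is at most $1$. By Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2), every estimator then errs by at least $|\Lambda^\tau-\Lambda|/2$ with probability at least $e^{-1}/4$ under one of the two laws. This proves the lower bound.

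\subsection{The upper bound}

Put $e_n=n^{-1/2}\varepsilon^{-m}$ and $\delta=n^{-5/12}$. Since $\Lambda$ is bounded, we may assume $e_n\le1$. Then $n\ge\varepsilon_0^{-4}$, so we may also assume that $n$ is large. We split the sample in half and use a one-step correction, in the manner of Bickel (1982). The complication is that the pilot estimate of $t$ need not be consistent when $e_n\to0$ slowly.

\paragraph{Step 1: a pilot estimate.}
Divide the cube into $N^q$ equal subcubes, with $N=\lceil n^{1/(7q)}\rceil$. On each, take an orthonormal basis of the polynomials of degree less than $3q$. The projection of $\mu$ on these functions has uniform error $O(N^{-3q})=O(n^{-3/7})$.

Estimate the coefficient of each basis function $\phi$ by the mean of $W=Y\phi(X)/\pi(X)$ over the first half-sample. For $r\ge2$ we have $\E|W|^r\lesssim N^{q(r/2-1)}$. By Rosenthal's inequality, the error in a coefficient has $r$th moment
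\[
\lesssim n^{-r/2}(\E W^2)^{r/2}+n^{1-r}\E|W|^r\lesssim n^{-r/2}.
\]
The uniform stochastic error of the resulting estimate $\mu^\circ$ thus has $r$th moment $O(N^qN^{qr/2}n^{-r/2})=O(n^{1/7-3r/7})$. Markov's inequality with $r=96$ shows that it exceeds $\delta$ with probability $O(1/n)$.

Fix a finite subset of $\Theta_\varepsilon$ whose means form a $\delta$-net for all means in the uniform norm. Let $\hat\theta$ be a member whose mean is closest to $\mu^\circ$. For a suitable $C_0$, with probability $1-O(1/n)$ the true parameter belongs to
\[
\mathcal C=\{\theta\in\Theta_\varepsilon:\|\eta-\hat\eta\|_\infty\le C_0\delta\}.
\]
We condition on the first half-sample and assume this event.

For $\psi\in L^2$, average $\psi(X)(Y-\hat\mu(X))/(\pi\hat\mu)(X)$ over the second half-sample. Its expectation is $\int\psi(\mu/\hat\mu-1)=\int\psi(\eta-\hat\eta)+O(\|\psi\|_2\delta^2)$, and its variance is $O(\|\psi\|_2^2/n)$. Hence
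\begin{equation}\label{eq:lin}
\textstyle\int\psi(\eta-\hat\eta)\ \text{ can be estimated with root mean squared error }O(\|\psi\|_2\,n^{-1/2}).
\end{equation}

\paragraph{Step 2: reduction to finitely many functionals.}
We will construct a vector $L(\theta)$ of bounded dimension, depending on $\hat\theta$, with two properties:
\begin{enumerate}
\item[(a)] there is an estimator $\hat L$ with root mean squared error $O(e_n)$, uniformly over $\theta\in\mathcal C$;
\item[(b)] $|\Lambda(\theta)-\Lambda(\tilde\theta)|\le C_1\big(|L(\theta)-L(\tilde\theta)|+e_n\big)$ for all $\theta,\tilde\theta\in\mathcal C$.
\end{enumerate}
Given these, use the extension formula of McShane (1934):
\[
\hat\Lambda=\inf_{\tilde\theta\in\mathcal C}\big\{\Lambda(\tilde\theta)+C_1|L(\tilde\theta)-\hat L|\big\},
\]
truncated to $[0,e^M]$. It is measurable because it is Lipschitz in $\hat L$ and $\hat\theta$ takes finitely many values. Taking $\tilde\theta=\theta$ bounds it from above, and (b) bounds it from below. Together these give $|\hat\Lambda-\Lambda(\theta)|\le C_1(|\hat L-L(\theta)|+e_n)$. The unconditional risk is then $O(e_n^2+1/n)=O(e_n^2)$, as required.

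\paragraph{Step 3: construction of $L$ when $\varepsilon^2\ge n^{-1/3}$.}
Since $e_n\le1$, this inequality always holds when $m\ge3$. Put $\rho=\delta\varepsilon^{-m}=n^{1/12}e_n$ and $\omega=\min\{\varepsilon,\rho\}$. We have $\omega^{m+1}\le\varepsilon^m\rho=\delta$ and $m\le4$. Therefore
\begin{equation}\label{eq:small}
\omega\le n^{-1/12},\qquad \delta/\varepsilon^2\le n^{-1/12},\qquad \rho\omega\le e_n,\qquad \rho\delta/\varepsilon^2\le e_n.
\end{equation}
In particular $C_0\delta\le c_1\varepsilon^2$. So \eqref{eq:QPsi} and \eqref{eq:DQ} apply on $G=G(\hat\theta)$ to every $\theta\in\mathcal C$.

For continuous additive $b$ as in \eqref{eq:means}, define $(\mathcal Db)(\xi)=D\Psi(\hat g_\xi)b_\xi$. Each node of a uniform random grid is uniform on the cube. Hence \eqref{eq:DPsi} and \eqref{eq:means} give
\[
\|\mathcal Db\|_{L^2(G)}\ge(c-C\varepsilon)\|b\|_2\gtrsim\|b\|_2 .
\]
Let $\chi=1/F$ and $\varphi=\pi\hat\mu\,\chi'(\hat g)$. The map $\mathcal Db\mapsto\int\varphi b$ is then a bounded linear functional on the range of $\mathcal D$. By the Riesz representation theorem, there is $w$ with $\|w\|_{L^2(G)}\lesssim1$ and $\int_Gw\,\mathcal Db=\int\varphi b$ for all such $b$. Set
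\[
L_1(\theta)=\int\pi\mu\,\chi(\hat g),\qquad L_2(\theta)=\int_Gw(\xi)\,\Psi(g_\xi)\,d\xi .
\]

\emph{Property (a).} The mean of $Y\chi(\hat g(X))$ estimates $L_1$ with error $O(n^{-1/2})$. By \eqref{eq:QPsi}, \eqref{eq:DQ} and Taylor's theorem,
\[
L_2(\theta)=L_2(\hat\theta)+\int_Gw(\xi)\,D\bar Q(\hat\eta_\xi)(\eta-\hat\eta)_\xi\,d\xi+O(\rho\delta/\varepsilon^2).
\]
The integral is a linear functional of $\eta-\hat\eta$ with norm $O(\varepsilon^{-m})$ on $L^2$. Now apply \eqref{eq:lin} and \eqref{eq:small}.

\emph{Property (b).} Let $\theta,\tilde\theta\in\mathcal C$. For $0\le\sigma\le1$, put $g_\sigma=\tilde g+\sigma(g-\tilde g)$ and $t_\sigma=g_\sigma(0)\in T$. Lemma~\ref{lem:stab} gives $\|g_\sigma-\hat g\|_\infty\lesssim\rho$, and hence $|t_\sigma-\hat t|\lesssim\rho$. The key fact is that the derivative of $\Psi$ keeps nearly the same direction even when $\rho$ is large:
\begin{equation}\label{eq:parallel}
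D\Psi\big((g_\sigma)_\xi\big)=\frac{I'(t_\sigma)}{I'(\hat t)}\,D\Psi(\hat g_\xi)+O(\omega).
\end{equation}
Indeed, the error is $O(\varepsilon)$ by \eqref{eq:DPsi}, and it is $O(\rho)$ because $D\Psi$ and $I'$ are Lipschitz. Since $g_\sigma=t_\sigma+O(\varepsilon)$ and $\hat g=\hat t+O(\varepsilon)$, we have in the same way
\begin{equation}\label{eq:chi}
\chi(g_\sigma)=\frac{\chi(t_\sigma)}{\chi(\hat t)}\chi(\hat g)+O(\omega),\qquad
\chi'(g_\sigma)=\frac{\chi'(t_\sigma)}{\chi'(\hat t)}\chi'(\hat g)+O(\omega).
\end{equation}
All three ratios lie between positive constants. Apply \eqref{eq:parallel} to $(g-\tilde g)_\xi$ and integrate over $\sigma$ and against $w$. This gives
\[
L_2(\theta)-L_2(\tilde\theta)=A_0\int\varphi\,(g-\tilde g)+O(\rho\omega),\qquad A_0\gtrsim1 .
\]
Since $\Lambda=\int\pi\mu\chi(g)$, equation \eqref{eq:chi} gives, for bounded numbers $A_1,A_2$,
\begin{align*}
\Lambda(\theta)-\Lambda(\tilde\theta)&=\int\pi(\mu-\tilde\mu)\chi(g)+\int\pi\tilde\mu\,[\chi(g)-\chi(\tilde g)]\\
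&=A_1[L_1(\theta)-L_1(\tilde\theta)]+A_2\int\varphi\,(g-\tilde g)+O(\delta\omega+\delta\rho+\rho\omega).
\end{align*}
All error terms are $O(e_n)$ by \eqref{eq:small}. Eliminating $\int\varphi(g-\tilde g)$ proves (b).

\paragraph{Step 4: construction of $L$ when $\varepsilon^2<n^{-1/3}$.}
Now $m=2$, so we are in Case A or B, and $\varepsilon\le e_n$. Divide each axis into $\lceil4M^2\rceil$ equal intervals. Let $L$ consist of $\int\pi\mu$ and of $\varepsilon^{-2}$ times the average of $\eta$ over each of the resulting cells. Property (a) follows from the sample mean of $Y$ and \eqref{eq:lin}.

For (b), we may assume that $|L(\theta)-L(\tilde\theta)|$ is below a small constant, because $\Lambda$ is bounded. For each $j\le d$, choose two intervals on which the averages of $u_j$ differ by $a_j$, with $|a_j|\ge1/(2M)$. Form the contrasts of Appendix~\ref{app:stab} from the corresponding cell averages of $\eta$. A second-order expansion of $h$ gives
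\[
y_j/\varepsilon=h_1(t)a_j+O(\varepsilon)\quad(j\le k),\qquad y_{ij}/\varepsilon^2=h_2(t)a_ia_j+O(\varepsilon).
\]
These scaled contrasts are bounded above and away from zero in magnitude, and $Q(y)=I(t)+O(\varepsilon)$.

The contrasts $\tilde y$ of $\tilde\eta$ on the same cells have the same expansion, with $\tilde t$ and bounded $\tilde a_j$. After scaling, they differ from those of $\eta$ by $O(|L(\theta)-L(\tilde\theta)|)$, so they too are bounded away from zero. Hence $Q(\tilde y)=I(\tilde t)+O(\varepsilon)$ and $|Q(y)-Q(\tilde y)|\lesssim|L(\theta)-L(\tilde\theta)|$. Regularity gives $|t-\tilde t|\lesssim|L(\theta)-L(\tilde\theta)|+\varepsilon$. Since $\Lambda=\chi(t)\int\pi\mu+O(\varepsilon)$, property (b) follows. \qed

\section{Proof of Theorem~\ref{thm:cr}}

In this proof, norms are in $L^2(\pi)$. Center the $u_j$. This moves $t$ by $O(\varepsilon)$, which changes the claimed formula by a factor $1+O(\varepsilon)$. Evaluate the $h_l$ at the new $t$, and put
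\[
U=\sum_ju_j,\qquad W=\sum_{i<j<l}u_iu_ju_l,\qquad \kappa=h_4-\frac{3h_3^2}{2h_2}=|h_2|^{3/2}I'(t)\neq0 .
\]
Let $S=a+h_1(g)b$. We have $\mu=\lambda F(t)(1+O(\varepsilon))$ and $\varepsilon^6\|W\|^2=\sum_{i<j<l}\sigma_i^2\sigma_j^2\sigma_l^2$. So it suffices to prove
\begin{equation}\label{eq:crgoal}
\sup_{a,b}\frac{|\E a|}{\|S\|}=\frac{(1+O(\varepsilon))\,h_1}{\varepsilon^3|\kappa|\,\|W\|}.
\end{equation}
Write $b=\zeta\,(1-\varepsilon h_3U/(2h_2))+Z$, where $\zeta=\E b$ and $Z=\sum_{j\le d}Z_j(x_j)$ has centered terms. On expanding $h_1(t+\varepsilon U)$, the terms in $\zeta\varepsilon^2U^2$ cancel, and
\begin{equation}\label{eq:S}
S=(\text{additive function})+\varepsilon h_2UZ+\tfrac16\zeta\kappa\varepsilon^3U^3+R,\qquad \|R\|\lesssim|\zeta|\varepsilon^4+\varepsilon^2\|Z\|.
\end{equation}
We use the orthogonal analysis-of-variance decomposition for independent covariates, and the identity
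\begin{equation}\label{eq:cube}
U^3=6W+3U\sum_ju_j^2-2\sum_ju_j^3 .
\end{equation}
Write $Z_j=z_ju_j+Z_j^\perp$ with $Z_j^\perp\perp u_j$. The two-way part of $UZ$ has squared norm
\[
\sum_{i<j}\Big[(z_i+z_j)^2\|u_i\|^2\|u_j\|^2+\|u_i\|^2\|Z_j^\perp\|^2+\|u_j\|^2\|Z_i^\perp\|^2\Big]\gtrsim\|Z\|^2,
\]
because the sums $z_i+z_j$ determine the $z_j$ when $d\ge3$. The two-way part of \eqref{eq:S} therefore gives $\varepsilon\|Z\|\lesssim\|S\|+|\zeta|\varepsilon^3$, and so $\|R\|\lesssim|\zeta|\varepsilon^4+\varepsilon\|S\|$. The three-way parts of $UZ$ and $U^3$ are $0$ and $6W$. It follows that
\[
|\zeta\kappa|\,\varepsilon^3\|W\|\le(1+O(\varepsilon))\|S\|.
\]
Also $\E a=\E S-\E[h_1(g)b]=-\zeta h_1+O(\|S\|+\varepsilon|\zeta|)$. This proves the upper bound in \eqref{eq:crgoal}.

For the lower bound, take $\zeta=1$ and $Z=-\varepsilon^2\kappa\sum_j(u_j^2-\E u_j^2)/(2h_2)$. By \eqref{eq:S} and \eqref{eq:cube}, we can choose an additive $a$ so that $S=\kappa\varepsilon^3W+O(\varepsilon^4)$. Then $\E a=-h_1+O(\varepsilon)$, which completes \eqref{eq:crgoal}.

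For the logit, $h_1=1-p$, $h_2=-p(1-p)$, $h_3=(1-2p)h_2$ and $h_4=(1+6h_2)h_2$. Hence $\kappa=p(1-p)/2$, which gives the second formula. \qed

\section{Proof of Theorem~\ref{thm:links}}

\paragraph{Part 1.}
The function $h$ is strictly increasing and bounded above, so it is not affine. The zeros of $h_2$ are therefore discrete. Up to sign, $I'$ is an analytic function on $\R$ divided by powers of $h_1$ and $|h_2|$. So the irregular levels are discrete unless $I$ is constant on some interval. Suppose that it is. Each analytic identity below then extends to all of $\R$.

In Cases A and B, $I=-(1/h_1)'$, so $1/h_1$ is affine. Being positive on $\R$, it is constant. Then $h$ is affine, a contradiction.

In Case C, $I=\pm2(|h_2|^{-1/2})'$, so $(a+bz)^2h_2(z)=\pm1$ on $\R$ for some $a,b$. This forces $b=0$. Then $h_1$ is affine and not constant, which contradicts $h_1>0$.

In Case D, $I=(h_2/h_1)'/h_2$, and in Case E, $I=(h_3/h_2)'/h_2$. Integrating once or twice gives
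\[
h_1'=\alpha h_1^2-bh_1+\gamma
\]
for constants $\alpha,b,\gamma$. As a solution of an autonomous equation, $h_1$ is monotone. It is integrable at $+\infty$, so it tends to $0$ there, and hence $\gamma=0$. Thus $v=1/h_1$ solves $v'=bv-\alpha$, is positive on $\R$, and tends to $\infty$ at $+\infty$. This requires $v=A+Be^{bz}$ with $b,B>0$ and $A\ge0$. Integrating $h_1=1/v$ gives the first family in \eqref{eq:exc} if $A>0$, and the second if $A=0$.

\paragraph{Part 2.}
Fix an interior point as in Appendix~\ref{app:lower}. We exhibit parameters $\theta^\tau$ with exactly the same $\mu$. For $d=1$, take $g^\tau=h^{-1}(h(g)+\tau)$ and $f^\tau=f-\tau$.

For $d=2$ and $k\le1$, the function $f$ may depend on $x_2$. Put $v_1=e^{-b\varepsilon u_1(x_1)}$ and $v_2=e^{-b(t+\varepsilon u_2(x_2))-b_0}$. For the two families, $h(g)-\log c$ equals $-a\log(1+v_1v_2)$ and $-v_1v_2$, respectively. We use the identities
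\[
1+v_1v_2=(1+\tau v_2)\Big(1+\frac{(v_1-\tau)v_2}{1+\tau v_2}\Big),\qquad v_1v_2=\tau v_2+(v_1-\tau)v_2 .
\]
They show that $\mu$ is unchanged if we set, respectively,
\begin{align*}
e^{-(bg^\tau+b_0)}&=\frac{(v_1-\tau)v_2}{1+\tau v_2},& f^\tau&=f-a\log(1+\tau v_2),\\
e^{-(bg^\tau+b_0)}&=(v_1-\tau)v_2,& f^\tau&=f-\tau v_2 .
\end{align*}
In all three constructions, $g^\tau-g=\sum_jA_j(\varepsilon u_j)$ for functions $A_j$ that are $O(\tau)$ in $C^{s+1}[-M,M]$. The new shapes are $u_j+[A_j(\varepsilon u_j)-A_j(0)]/\varepsilon$, and the new level is $t+\sum_jA_j(0)$. So $\theta^\tau$ is within $O(\tau)$ of $\theta$ in $C^s$, uniformly for $\varepsilon\le1$.

For a fixed small $\tau>0$ we thus have $\theta^\tau\in\Theta_\varepsilon$ and $\Lambda-\Lambda^\tau\gtrsim\tau$. The data have the same law under both parameters, so $\mathcal R(n,\varepsilon)\ge(\Lambda-\Lambda^\tau)^2/4$ for every $n$. \qed

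\end{document}
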